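\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Steering a parabolic--elliptic chemotaxis system by a Neumann
control that does not depend on the initial datum}
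\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $w_t=w_{xx}+f(u)w_x$, $u_{xx}-u=w$ on an interval,
with one Neumann control. It has a line of constant steady states. We ask
whether a control chosen without any knowledge of the state can bring all
solutions close to zero. Let $f$ be locally Lipschitz, and let its negative
part satisfy an Osgood condition. We prove that a common control can steer
all data with values in a given compact interval arbitrarily close to zero,
in large time, if and only if the interval is shorter than every positive
period of $f$. The control can be arbitrarily small. If $f$ is not periodic
and its negative part grows at most linearly, one control makes every
solution tend to zero along a set of times of density one.
We also study the decay rate. Let $f$ be smooth, let $f-f(0)$ vanish to
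finite order $k$ at zero, and put $m=\max\{k,2\}$. For every control, the
data whose solutions are $o(t^{-1/m})$ in $L^\infty$ form a meagre set.
If $m$ is odd or $f^{(m)}(0)\geq0$, a common control attains the rate
$t^{-1/m}$ on a ball of data.
\end{abstract}

\section{Introduction}

Fix $L>0$ and a locally Lipschitz function $f:\R\to\R$. This paper concerns
the system
\begin{equation}\label{sys}
\begin{cases}
w_t=w_{xx}+f(u)w_x,&t>0,\ 0<x<L,\\
0=u_{xx}-u-w,&t>0,\ 0<x<L,\\
w_x(t,0)=g(t),\qquad w_x(t,L)=0,&t>0,\\
u_x(t,0)=u_x(t,L)=0,&t>0,\\
w(0,x)=w_0(x),&0<x<L,
\end{cases}
\end{equation}
with a scalar control $g$. Bapu \cite{Bapu} showed that it is locally null
controllable in $L^\infty$ at every positive time. The control in that
result is computed from $w_0$. A feedback law, proposed as a problem in
\cite[Section~5.5]{Bapu}, would use measurements of the state instead.
We ask whether any information is needed. Can one function $g$, fixed in
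advance, bring all solutions close to zero?

The linear theory suggests a negative answer. Each pair $(c,-c)$ with
$c\in\R$ is a steady state for $g=0$. If $f$ is a constant $b$, and
$w_1,w_2$ are solutions with the same control, then
$\int_0^Le^{bx}(w_1-w_2)\,dx$ does not depend on time. Hence the answer is
negative for the linearization at each of these steady states.
There is also a nonlinear obstruction. If $f$ has period $p$, then
$(w+p,u-p)$ is a solution whenever $(w,u)$ is, with the same control.
We show that, under a one-sided growth condition on $f$, periodicity is
the only obstruction for \eqref{sys}.

\subsection{Weak solutions and the main theorems}

Initial data belong to $L^\infty(0,L)$, and controls are bounded on bounded
time intervals. Solutions are the bounded weak solutions of
\cite[Definition~1.1]{Bapu}. Thus a solution on $[0,T]$ satisfies
$$
w\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)\cap L^\infty((0,T)\times(0,L)),
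$$
and the Neumann conditions are variational. For given $w_0$ and $g$ there
is at most one solution \cite[Proposition~4.1]{Bapu}. We call it global if
it exists for all $T$.

\begin{definition}\label{def:blind}
A compact interval $I\subset\R$ is \emph{blindly controllable} if, for every
$\eps>0$, there are $T>0$ and $g\in L^\infty(0,T)$ with the following
property. For every $w_0$ with values in $I$, the solution of \eqref{sys}
exists on $[0,T]$ and satisfies $\|w(T)\|_\infty\leq\eps$.
\end{definition}

If the control is switched off at time $T$, then $|w|$ and $|u|$ stay below
$\eps$ for all later times. One cannot ask for $\eps=0$, since two different
solutions with the same control never meet
(Proposition~\ref{prop:inj}).

Let $p(f)$ be the infimum of the positive periods of $f$. Thus $p(f)=0$ if
$f$ is constant and $p(f)=\infty$ if $f$ is not periodic. Write
$f_-=\max\{-f,0\}$. We use either of the following hypotheses.
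\begin{itemize}
\item[(H1)] $\displaystyle\int_0^\infty\frac{ds}{1+f_-(s)}
=\int_{-\infty}^0\frac{ds}{1+f_-(s)}=\infty$.
\item[(H2)] There is a half-line on which $f$ is strictly convex and
bounded below.
\end{itemize}
The Osgood condition (H1) holds if $f$ is globally Lipschitz or bounded
below.

\begin{theorem}\label{thm:main}
Let $f$ be locally Lipschitz and satisfy \textup{(H1)} or \textup{(H2)}.
A compact interval $I$ of length $|I|>0$ is blindly controllable if and
only if
$$
|I|<p(f).
$$
In that case, for every $\eta>0$, the controls can be chosen with
$|g|\leq\eta$.
\end{theorem}

For example, every interval is blindly controllable if $f$ is a nonzero
Lipschitz function with compact support. It does not matter how small $f$
is, or how far its support lies from the data. Under a linear lower bound
on $f$, no bound on the datum has to be known either.

\begin{corollary}\label{cor:all}
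Let $f$ be locally Lipschitz and not periodic, with $f(s)\geq-C(1+|s|)$.
For every $\eta>0$ there are a control $g$ on $(0,\infty)$, with
$|g|\leq\eta$ and $g(t)\to0$, and a set $E\subset(0,\infty)$, with
$|E\cap(0,t)|/t\to1$, such that the following holds. For every
$w_0\in L^\infty(0,L)$ the solution is global and
$$
\lim_{t\to\infty,\ t\in E}\|w(t)\|_\infty=0.
$$
\end{corollary}

Convergence along all times depends on the behaviour of $f$ at zero.
Our second theorem concerns its rate.

\begin{theorem}\label{thm:rate}
Let $f\in C^\infty(\R)$, and suppose that $f^{(k)}(0)\neq0$ for some
$k\geq1$. Take the least such $k$ and put $m=\max\{k,2\}$.
\begin{itemize}
\item[\textup{(a)}] Suppose that $m$ is odd or $f^{(m)}(0)\geq0$.
For every $\eta>0$ there are $r,C>0$ and a control with $|g|\leq\eta$ such
that all solutions with $\|w_0\|_\infty\leq r$ are global and satisfy
\begin{equation}\label{rate}
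|g(t)|+\|w(t)\|_\infty\leq C(1+t)^{-1/m},\qquad t\geq0.
\end{equation}
If \textup{(H1)} or \textup{(H2)} also holds, this ball can be replaced by
the set of data with values in any prescribed compact interval of length
less than $p(f)$.
\item[\textup{(b)}] There is $\delta>0$, depending only on $f$ and $L$,
with the following property. For every
$g\in L^\infty_{\rm loc}([0,\infty))$, the set of data whose solution is
global and satisfies
$$
\limsup_{t\to\infty}t^{1/m}\|w(t)\|_\infty<\delta
$$
is meagre in $L^\infty(0,L)$. In particular, it contains no ball.
\end{itemize}
\end{theorem}

Part (b) needs no sign condition on $f$ and no smallness of $g$.
Both parts apply to $f(s)=s^k$ for every $k\geq1$. In that case the best
decay that one control can impose on a ball of data, of any radius, is
$t^{-1/2}$ for $k=1,2$ and $t^{-1/k}$ for $k\geq3$.

\subsection{Related work}

Null controllability of parabolic--elliptic systems was studied by
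Fern\'andez-Cara, Limaco and de Menezes \cite{FLM}, Guo and Zhang \cite{GZ},
and Bhandari and Hern\'andez-Santamar\'ia \cite{BHS}. For $f(s)=s$, the
equations in \eqref{sys} are those of the Burgers-$\alpha$ model. Its
controllability under other boundary conditions was treated in
\cite{AFS13,AFS21}. Exponential stabilization of Burgers type equations was
obtained by Djurdjevac and Shirikyan \cite{DS} with a scalar force and by
Xiao and Zhang \cite{XZ} with a boundary feedback. In these works, as in
\cite{Bapu}, the control depends on the state to be steered.

Stabilization by oscillations, without measurements, is known as
vibrational control; see Bellman, Bentsman and Meerkov \cite{BBM}.
Bentsman and Hong \cite{BH} extended it to nonlinear parabolic systems with
Neumann conditions, and theirs is the closest earlier work in spirit.
That theory gives sufficient conditions for fast vibrations to create a
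locally stable oscillating regime. We also use averaging. Our results add
a necessary and sufficient condition for large sets of data, convergence
to the equilibrium itself, and a matching lower bound for the rate over
all controls.

Agrachev and Sarychev \cite{AS} steer continua of points of a finite
dimensional manifold by one open-loop control. They use Lie bracket
conditions for smooth symmetric systems. Our effective dynamics is not
symmetric, because the useful vector field is quadratic in the control.
This field is also only measurable when $f$ is Lipschitz. The alternative
between contraction and periodicity has an analogue for groups acting on
the line \cite{DKNP}. We have only a semigroup, and must exclude the further
possibility that it expands without ever contracting.

Two other ideas that we use are classical. Slow motion along steady states
is the quasi-static method of Coron and Tr\'elat \cite{CT}. The recovery of
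a direction lost by the linearization through higher order terms is the
method of Coron and Cr\'epeau \cite{CC}; for parabolic equations see
Beauchard and Marbach \cite{BM}.

\subsection{Outline of the proof}

Under a small control, a solution soon becomes almost constant in space.
We introduce an increasing function $Y$ of its level $c$. A control
$\bar g+\eps\cos\omega t$ then acts, to leading order and on average, by
$$
\frac{d}{dt}Y(c)=-\bar g+\eps^2\,\Theta_\omega(c).
$$
The first term translates all levels by the same amount in the variable
$Y$. The second term shortens an interval of levels if $\Theta_\omega$ is
smaller at its right endpoint than at its left endpoint. We must show that
every interval can be translated to such a position.

The main observation is that $\Theta_\omega$ is the derivative, with respect
to $Y$, of a function of the drift. If no position is favourable, this
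function is convex along arithmetic progressions. In the low frequency
limit it is bounded above, and so it is constant along these progressions.
The high frequency limit then shows that $f$ is periodic.

Section~\ref{sec:prelim} contains the basic estimates and defines $Y$.
Section~\ref{sec:periodic} computes the effect of a periodic control.
Theorem~\ref{thm:main} and Corollary~\ref{cor:all} are proved in
Section~\ref{sec:main}, and Theorem~\ref{thm:rate} in
Section~\ref{sec:rate}. Section~\ref{sec:comments} lists what remains open.

\section{Preliminary results}\label{sec:prelim}

Spatial norms are denoted by $\|\cdot\|_p$, and $\osc h=\sup h-\inf h$.
Integrals without limits are taken over $(0,L)$. A \emph{pause} is a time
interval on which $g=0$.

\subsection{The elliptic equation}

Let $\cG$ and $\cG_D$ be the inverses of $1-\partial_{xx}$ with homogeneous
Neumann and Dirichlet conditions. Both map $L^2$ continuously into
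$C^1[0,L]$, and $(\cG h)'=\cG_Dh'$ for $h\in H^1$. The kernel of $\cG$ is
\begin{equation}\label{green}
G(x,y)=\frac{\cosh(\min\{x,y\})\cosh(L-\max\{x,y\})}{\sinh L}.
\end{equation}
Since $G\geq0$ and $\cG1=1$, we have $\inf h\leq\cG h\leq\sup h$.
Put $F(s)=f(-s)$. As $u=-\cG w$, system \eqref{sys} becomes
\begin{equation}\label{eq}
w_t=w_{xx}+F(\cG w)w_x,\qquad w_x(t,0)=g(t),\qquad w_x(t,L)=0.
\end{equation}
The functions $f$ and $F$ have the same periods. Each of (H1) and (H2)
holds for $F$ if it holds for $f$.

\subsection{The linear boundary equation}

\begin{lemma}\label{lem:linear}
Let $|B|\leq M$, let $g$ and $h$ be bounded on bounded time intervals, and
let $z_0\in L^\infty$. The weak solution of
$$
z_t=z_{xx}+Bz_x+h,\qquad z_x(t,0)=g(t),\qquad z_x(t,L)=0,\qquad z(0)=z_0
$$
satisfies, for $t>0$,
\begin{equation}\label{grad}
\|z_x(t)\|_\infty\leq Ct^{-1/2}e^{-\lambda t}\osc z_0
+C\esssup_{0<s<t}e^{-\lambda(t-s)}\big(|g(s)|+\|h(s)\|_\infty\big),
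\end{equation}
where $C,\lambda>0$ depend only on $M$ and $L$. If $h=0$ and
$|g|\leq\gamma$, then
\begin{equation}\label{max}
\pm z(t,x)\leq\sup(\pm z_0)
+\gamma\Big(\frac L2+\frac tL+\int_0^t\|B_-(s)\|_\infty\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{max}, with $L/2$ replaced by $(L-x)^2/(2L)$, is a
supersolution for $\pm z$. This proves \eqref{max}.

Let $S(t)$ be the Neumann heat semigroup, and let $z_g$ be the solution for
$B=h=z_0=0$. The derivative $\partial_xz_g$ solves the heat equation with
Dirichlet data $g$ and $0$, so
$\|\partial_xz_g(t)\|_\infty\leq\|g\|_{L^\infty(0,t)}$. We also have
$\|\partial_xS(t)z_0\|_\infty\leq Ct^{-1/2}\osc z_0$. The equation
\begin{equation}\label{mild}
z(t)=S(t)z_0+z_g(t)+\int_0^tS(t-s)(Bz_x+h)(s)\,ds
\end{equation}
is therefore solved, on short time intervals, by contraction in the norm
\begin{equation}\label{norm}
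\sup_t\big(\|z(t)\|_\infty+t^{1/2}\|z_x(t)\|_\infty\big).
\end{equation}
Its solution is the weak solution. The singular Gronwall lemma
\cite[Section~7.1]{Henry} gives \eqref{grad} for $t\leq2$.

Now let $g=h=0$. Reflect $z$ evenly and $B$ oddly at both endpoints, as is
done at $x=0$ in \cite{Bapu}. This gives a spatially periodic weak solution
on $\R$ with bounded drift. If $z\geq0$, the parabolic Harnack inequality
\cite{ArS} yields $\max z(t+\frac12)\leq C\min z(t+1)$. Apply this to
$z-\inf z(t)$ and to $\sup z(t)-z$, and add the results. We get
\begin{equation}\label{osc}
\osc z(t+1)\leq(1-1/C)\osc z(t).
\end{equation}
To obtain \eqref{grad} for all $t$, split $g$ and $h$ into pieces supported
in unit time intervals. The contributions of $z_0$ and of each piece decay
exponentially, by \eqref{osc} and the estimate for $t\leq2$. Sum them and
decrease $\lambda$.
\end{proof}

\subsection{Truncation and backward uniqueness}

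Suppose that $F$ is bounded and globally Lipschitz. Then \eqref{mild}, with
$B=F(\cG z)$ and $h=0$, is again solved by contraction in the norm
\eqref{norm}. By \eqref{max}, the resulting solution of \eqref{eq} is
global. It depends continuously on $w_0\in L^\infty$. If $F$ is also smooth,
the contraction is a $C^1$ map, and the dependence on $w_0$ is $C^1$.

For general $F$, to \emph{truncate} outside a compact interval $K\ni0$ means
to replace $F$ by a bounded, globally Lipschitz function equal to $F$ on
$K$. We take it smooth if $F$ is smooth. A solution of the truncated
equation with values in $K$ solves \eqref{eq}, because $\cG w$ also has
values in $K$.

We recall the backward uniqueness theorem of \cite{BT,Ghi}.

\begin{lemma}\label{lem:BU}
Let $\mathcal A\geq1$ be a self-adjoint operator on a Hilbert space $H$.
Let $\psi\in L^2(0,T;D(\mathcal A))\cap H^1(0,T;H)$ satisfy
$\|\psi'+\mathcal A\psi\|\leq a(t)\|\mathcal A^{1/2}\psi\|$ with
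$a\in L^2(0,T)$. If $\psi(T)=0$, then $\psi=0$ on $[0,T]$.
\end{lemma}

We always apply it with $H=L^2(0,L)$ and $\mathcal A=\cG^{-1}$.

\begin{prop}\label{prop:inj}
Two solutions of \eqref{eq} on $[0,T]$ with the same control and the same
value at time $T$ coincide.
\end{prop}

\begin{proof}
The difference $W=w_1-w_2$ has homogeneous Neumann data and solves
\begin{equation}\label{diff}
W_t=W_{xx}+F(\cG w_1)W_x+\big(F(\cG w_1)-F(\cG w_2)\big)\partial_xw_2.
\end{equation}
For $s>0$, the function $\partial_xw_2$ is bounded on $[s,T]$ and
$W(s)\in H^1$. Hence $W$ is a strong solution on $[s,T]$, with
$\|W_t+\mathcal AW\|_2\leq C_s\|W\|_{H^1}$. Apply Lemma~\ref{lem:BU} and let
$s\to0$.
\end{proof}

\subsection{The level of a solution}

Fix $\chi\in C_c^\infty(0,L)$ with $\chi\geq0$ and $\int\chi=1$, and write
$\langle h\rangle=\int\chi h$. Define
$$
N(b)=\int_0^Le^{bx}\,dx,\qquad Y(c)=\int_0^cN(F(s))\,ds,
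$$
$$
\cY(h;c)=Y(c)+\int_0^Le^{F(c)x}\big(h(x)-c\big)\,dx,\qquad
\cY(h)=\cY(h;\langle h\rangle).
$$
The function $Y$ is $C^1$ with $Y'>0$. Truncation outside $K$ does not
change it on $K$. For a.e.\ $c$,
\begin{equation}\label{dc}
\partial_c\cY(h;c)=F'(c)\int xe^{F(c)x}(h-c)\,dx.
\end{equation}

\begin{lemma}\label{lem:level}
Let $F$ be bounded and globally Lipschitz. Then
\begin{equation}\label{Yclose}
|\cY(h)-Y(c)|\leq C\osc h\qquad\text{if }\inf h\leq c\leq\sup h.
\end{equation}
Every solution of \eqref{eq} satisfies, for a.e.\ $t>0$,
\begin{equation}\label{level}
\Big|\frac d{dt}\langle w\rangle\Big|\leq C\|w_x\|_\infty,\qquad
\frac d{dt}\cY(w)=-g+\cR,\qquad |\cR|\leq C\|w_x\|_\infty^2.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{Yclose} follows from the definition. Put
$c(t)=\langle w(t)\rangle$ and $b(t)=F(c(t))$. Testing \eqref{eq} with
$\chi$ gives
\begin{equation}\label{cdot}
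\dot c=\int\big(\chi F(\cG w)-\chi'\big)w_x\,dx.
\end{equation}
Hence $|\dot c|+|\dot b|\leq C\|w_x\|_\infty$. Next differentiate $\cY(w)$,
testing \eqref{eq} with $e^{b(t)x}$. The terms $\pm N(b)\dot c$ cancel, and
we obtain the identity in \eqref{level} with
\begin{equation}\label{R}
\cR=\int e^{bx}\big(F(\cG w)-F(c)\big)w_x\,dx+\dot b\int xe^{bx}(w-c)\,dx.
\end{equation}
Both $|w-c|$ and $|\cG w-c|$ are at most $L\|w_x\|_\infty$.
\end{proof}

\section{The response to a periodic control}\label{sec:periodic}

\subsection{The quadratic coefficient}

For $b\in\R$ and $\omega>0$, let $\Phi$ solve
$$
\Phi''+b\Phi'=i\omega\Phi,\qquad\Phi'(0)=1,\qquad\Phi'(L)=0.
$$
With $V=\Phi'$ and $\nu^2=b^2/4+i\omega$, we have
\begin{equation}\label{V}
V=e^{-bx/2}\sigma,\qquad\sigma(x)=\frac{\sinh\nu(L-x)}{\sinh\nu L},
\qquad\Phi=\frac{V'+bV}{i\omega}.
\end{equation}
The function $\phi(t,x)=\re(e^{i\omega t}\Phi(x))$ solves
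$\phi_t=\phi_{xx}+b\phi_x$ with control $\cos\omega t$. The time average of
$\int e^{bx}(\cG\phi)\phi_x\,dx$ is the smooth function
\begin{equation}\label{q}
q(b,\omega)=\frac12\re\int_0^Le^{bx}(\cG\Phi)\overline V\,dx.
\end{equation}
At each point where $F$ is differentiable, we put
$$
\Theta_\omega(c)=F'(c)\,q(F(c),\omega).
$$

\begin{lemma}[High frequencies]\label{lem:high}
For fixed $b$, as $\omega\to\infty$,
$$
q(b,\omega)=-\frac{\coth L}{2\sqrt2}\,\omega^{-3/2}+O(\omega^{-2}),\qquad
\partial_bq(b,\omega)=-\frac{\coth L}{4}\,\omega^{-2}+O(\omega^{-5/2}).
$$
\end{lemma}

\begin{proof}
Let $b$ range over a bounded open subset of $\mathbb C$. All estimates
below are uniform in $b$. Let $\Phi_\pm$ be given by \eqref{V} with
$\pm\omega$ in place of $\omega$, and put
$I_\pm=\int e^{bx}(\cG\Phi_\pm)\Phi_\mp'\,dx$. For large $\omega$ these
integrals are holomorphic in $b$, and $4q=I_++I_-$ for real $b$. Set
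$$
\zeta_\pm=e^{\pm i\pi/4}\sqrt\omega,\qquad
\kappa_\pm=\frac b2+\sqrt{\frac{b^2}4\pm i\omega}
=\zeta_\pm+\frac b2+O(\omega^{-1/2}).
$$
Up to errors that are exponentially small in $\sqrt\omega$, we have
$\Phi_\pm'=e^{-\kappa_\pm x}$ and
$\Phi_\pm=-e^{-\kappa_\pm x}/\kappa_\pm$ on $[0,L]$. By \eqref{green},
$G(x,y)=\coth L-\max\{x,y\}+O(x^2+y^2)$. Rescaling $x$ and $y$ by
$\sqrt\omega$ gives
$$
I_\pm=-\frac{\coth L}{\kappa_\pm^2(\kappa_\mp-b)}
+\frac{a_\pm}{\omega^2}+O(\omega^{-5/2}).
$$
The absolute constants $a_\pm$ come from the term $\max\{x,y\}$. Moreover,
$$
\frac1{\kappa_\pm^2(\kappa_\mp-b)}
=\frac1{\omega\zeta_\pm}
\Big(1-\frac b{\zeta_\pm}+\frac b{2\zeta_\mp}+O(\omega^{-1})\Big).
$$
Since $\zeta_\pm^2=\pm i\omega$ and $\zeta_+\zeta_-=\omega$, we obtain
$$
I_++I_-=-\coth L\,\big(\sqrt2\,\omega^{-3/2}+b\,\omega^{-2}\big)
+(a_++a_-)\omega^{-2}+O(\omega^{-5/2}).
$$
Cauchy's inequality allows us to differentiate this expansion in $b$.
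\end{proof}

\begin{lemma}[Low frequencies]\label{lem:low}
The limit $q_0(b)=\lim_{\omega\to0}q(b,\omega)$ exists and is continuous
in $b$. It satisfies
$$
q_0(b)\leq0\quad\text{for }b\geq0,\qquad
\lim_{b\to-\infty}|b|\,q_0(b)=\frac12\tanh\frac L2.
$$
\end{lemma}

\begin{proof}
\emph{A formula that is regular at $\omega=0$.}
Put $j=\im(\sigma'\overline\sigma)$. Then $j'=\omega|\sigma|^2$ and
$j(L)=0$. By \eqref{V},
$$
\re\int e^{bx}\Phi\overline V\,dx=\frac1\omega\int j\,dx
=-\int x|\sigma|^2\,dx.
$$
Now insert $\cG\Phi=\Phi+(\cG_DV)'$ in \eqref{q} and integrate by parts:
$$
2q(b,\omega)=-\int x|\sigma|^2\,dx
-\re\int(\cG_DV)\,(e^{bx}\overline V)'\,dx.
$$
The right side is continuous up to $\omega=0$. Let $\mu(x)=e^{bx}/N(b)$ and
$P(x)=\int_x^L\mu$. At $\omega=0$ we have $V=e^{-bx}P\geq0$ and
$\sigma^2=PV$. Therefore
\begin{equation}\label{q0}
2q_0(b)=\int\mu\,\cG_DV\,dx-\int xPV\,dx=\int V\,(\cG_D\mu-xP)\,dx.
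\end{equation}

\smallskip\noindent\emph{Nonnegative $b$.}
By the maximum principle, the kernel of $\cG_D$ is bounded by the Dirichlet
Green function of $-\partial_{xx}$, and hence by $x(L-x)/L$. Since
$\int\mu=1$, this gives $\cG_D\mu\leq x(L-x)/L$. For $b\geq0$ the function
$P$ is concave, so $P\geq(L-x)/L$. Thus $q_0(b)\leq0$.

\smallskip\noindent\emph{Large negative $b$.}
Here $V=(1-e^{b(L-x)})/(1-e^{bL})$ lies in $[0,1]$ and tends to $1$ in
$L^2$ as $b\to-\infty$. It follows that
$0\leq\int xPV\leq\int xe^{bx}\leq b^{-2}$ and that $\cG_DV\to\cG_D1$ in
$C^1$. The measures $|b|x\mu(x)\,dx$ converge weakly to the unit mass at
$0$. Hence
$$
|b|\int\mu\,\cG_DV\,dx\longrightarrow(\cG_D1)'(0)=\tanh(L/2).
$$
The limit now follows from \eqref{q0}.
\end{proof}

\subsection{The change of level over one period}

The next lemma contains a free slope $d$. This allows us to use it at a
single point of differentiability of $F$.

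\begin{lemma}\label{lem:period}
Let $F$ be bounded and globally Lipschitz. Fix $\omega>0$ and $K_0\geq0$,
and put $\tau=2\pi/\omega$. There is $C>0$ such that the following holds for
all small $\eps>0$. Let $w$ solve \eqref{eq} on $[-\eps^{-1/2},\tau]$, with
$$
\osc w(-\eps^{-1/2})\leq1,\qquad|g(t)-\eps\cos\omega t|\leq K_0\eps^2.
$$
Put $c=\langle w(0)\rangle$ and $J=[c-C\eps,c+C\eps]$. Then $w(t)$ has
values in $J$ for $0\leq t\leq\tau$, and for every $d\in\R$,
\begin{equation}\label{period}
\begin{split}
&\Big|\cY(w(\tau))-\cY(w(0))+\int_0^\tau g\,dt
-\tau\eps^2d\,q(F(c),\omega)\Big|\\
&\hspace{25mm}\leq C\eps\osc_{s\in J}\big(F(s)-d\,s\big)
+C\eps^3\big(|d|+\Lip_JF\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $b=F(c)$ and $t_1=-\eps^{-1/2}/2$. By \eqref{grad},
$\|w_x\|_\infty\leq C\eps$ on $[t_1,\tau]$. By \eqref{level},
$|w-c|\leq C\eps(1+|t|)$ there. This proves the first assertion.

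Let $\phi$ be the periodic solution defined above for this $b$. On
$[t_1,\tau]$, the function $z=w-\eps\phi$ has Neumann datum $O(\eps^2)$ and
solves
$$
z_t=z_{xx}+bz_x+h,\qquad
h=\big(F(\cG w)-b\big)w_x=O\big(\eps^2(1+|t|)\big).
$$
Estimate \eqref{grad} gives $\|z_x\|_\infty\leq C\eps^2$ on $[0,\tau]$.
Testing with $\chi$ gives $|\frac d{dt}\langle z\rangle|\leq C\eps^2$ on the
same interval. Thus, uniformly on $[0,\tau]\times[0,L]$,
\begin{equation}\label{expand}
w=c+\eps\big(\phi-\langle\phi(0)\rangle\big)+O(\eps^2),\qquad
w_x=\eps\phi_x+O(\eps^2).
\end{equation}
In particular, $\langle w(\tau)\rangle=c+O(\eps^2)$. By \eqref{dc},
$$
|\cY(w(\tau))-\cY(w(\tau);c)|\leq C\eps^3\Lip_JF.
$$
Testing \eqref{eq} with the fixed function $e^{bx}$ yields
$$
\cY(w(\tau);c)-\cY(w(0))+\int_0^\tau g\,dt
=\int_0^\tau\!\!\int e^{bx}\big(F(\cG w)-F(c)\big)w_x\,dx\,dt.
$$
Replace $F(\cG w)-F(c)$ by $d(\cG w-c)$. The error is bounded by the first
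term on the right of \eqref{period}. Finally, $\phi_x$ has zero mean in
time, so \eqref{expand} gives
$$
\int_0^\tau\!\!\int e^{bx}(\cG w-c)w_x\,dx\,dt
=\tau\eps^2q(b,\omega)+O(\eps^3).
$$
This proves \eqref{period}.
\end{proof}

\section{Proof of the controllability result}\label{sec:main}

Fix $\eta>0$. For compact intervals $I$ and $J$, we write $I\to J$ if there
are a time $T$ and a control with $|g|\leq\eta$ such that all solutions with
initial values in $I$ exist on $[0,T]$, are uniformly bounded there, and
have values in $J$ at time $T$. This relation is transitive, and $I\to I$ by
\eqref{max}. We denote the length of $Y(I)$ by $|I|_Y$. The first two lemmas
hold for every locally Lipschitz $F$.

\subsection{Translation and contraction of intervals}

\begin{lemma}\label{lem:translate}
If $|I|_Y<|J|_Y$, then $I\to J$.
\end{lemma}

\begin{proof}
Truncate $F$ outside an interval $K$ whose interior contains $0$, $I$ and
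$J$. Choose $s\in\R$ such that $Y(I)+s$ lies in the interior of $Y(J)$.
Pause until a time $T_0$, and then apply $g=-\eps s$ for a time $1/\eps$.
The values of $w(T_0)$ lie in $I$. If $T_0$ is large in terms of $\eps$,
then \eqref{grad} gives $\|w_x\|_\infty\leq C\eps$ for $t\geq T_0$.
By Lemma~\ref{lem:level},
$$
Y(w(t,x))=Y(w(T_0,x))+\eps s(t-T_0)+O(\eps),\qquad
T_0\leq t\leq T_0+1/\eps,
$$
uniformly in the datum. For small $\eps$, the solution stays in $K$ and ends
in $J$, and $|g|\leq\eta$.
\end{proof}

We call a number $\ell>0$ \emph{contractible} if there are $\omega>0$ and
points $c_1<c_2$ at which $F$ is differentiable, such that
\begin{equation}\label{pair}
Y(c_2)-Y(c_1)=\ell,\qquad\Theta_\omega(c_2)<\Theta_\omega(c_1).
\end{equation}

\begin{lemma}\label{lem:contract}
If $\ell$ is contractible, there are compact intervals $I$ and $J$ with
$I\to J$ and $|J|_Y<\ell<|I|_Y$.
\end{lemma}

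\begin{proof}
Take $\omega,c_1,c_2$ as in \eqref{pair}. Put $\tau=2\pi/\omega$,
$y_i=Y(c_i)$ and $\theta_i=\tau\Theta_\omega(c_i)$. Truncate $F$ outside an
interval whose interior contains $0$, $c_1$ and $c_2$. Let $n$ be a large
integer, put $\eps=1/n$, and define $I$ by
$Y(I)=[y_1-\eps^2,y_2+\eps^2]$.

The control consists of a long pause, $n$ periods of $\eps\cos\omega t$, and
a second long pause. We shift time so that the oscillation occupies
$[0,n\tau]$. By \eqref{grad}, the pauses can be chosen so that
$\|w_x\|_\infty\leq\eps^2$ at time $0$ and at the final time $T$, and
$$
\|w_x(t)\|_\infty\leq C\eps\min\{1,e^{-\lambda(t-n\tau)}\},\qquad t\geq0.
$$
Here and below the estimates are uniform for data with values in $I$.
Put $a_j=\cY(w(j\tau))$. The control has zero mean on each period, so
Lemma~\ref{lem:level} gives
\begin{equation}\label{aj}
y_1-C\eps^2\leq a_0\leq y_2+C\eps^2,\qquad
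|a_{j+1}-a_j|\leq C_1\eps^2,\qquad Y(w(T,x))=a_n+O(\eps^2).
\end{equation}
The same lemma shows that $w$ stays within $O(\eps)$ of $[c_1,c_2]$.
The truncation is therefore inactive.

Set $C_2=C_1+|\theta_1|+|\theta_2|$. Suppose that $|a_0-y_i|\leq C_2\eps$
for $i=1$ or $i=2$. Then $w=c_i+O(\eps)$ on $[0,n\tau]$. Apply
Lemma~\ref{lem:period} with $d=F'(c_i)$ to each period with
$j\tau\geq\eps^{-1/2}$. Since $F$ is differentiable at $c_i$, the right side
of \eqref{period} is $o(\eps^2)$. Hence
$a_{j+1}-a_j=\eps^2(\theta_i+o(1))$. The earlier periods contribute
$O(\eps^{3/2})$ in total. We conclude that
$$
a_n=a_0+\eps\theta_i+o(\eps).
$$
If instead $a_0<y_2-C_2\eps$, then \eqref{aj} gives
$a_n\leq y_2+\eps\theta_2$ directly. Likewise, $a_0>y_1+C_2\eps$ gives
$a_n\geq y_1+\eps\theta_1$. Thus, for every datum,
$$
y_1+\eps\theta_1-o(\eps)\leq Y(w(T,x))\leq y_2+\eps\theta_2+o(\eps).
$$
Since $\theta_2<\theta_1$, this interval is shorter than $\ell$ for
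large $n$.
\end{proof}

\subsection{Contraction or periodicity}

\begin{prop}\label{prop:alternative}
Let $\ell>0$. Under \textup{(H2)}, $\ell$ is contractible. Under
\textup{(H1)}, either $\ell$ is contractible, or $F$ has a period $p>0$ such
that $Y(c+p)=Y(c)+\ell$ for all $c$.
\end{prop}

\begin{proof}
Assume (H2). On the corresponding half-line, $N(F)$ is bounded away from
zero. Hence $Y$ maps it onto a half-line. In its interior we can choose
points of differentiability $c_1<c_2$ with $Y(c_2)-Y(c_1)=\ell$. Strict
convexity gives $F'(c_1)<F'(c_2)$. By Lemma~\ref{lem:high}, \eqref{pair}
holds for large $\omega$.

Now assume (H1), and suppose that $\ell$ is not contractible. Since
$N(b)\geq L/(1+Lb_-)$, the function $Y$ is a $C^1$ diffeomorphism of $\R$.
Put $\beta=F\circ Y^{-1}$ and
$$
H_0(b)=\int_0^bN(s)q_0(s)\,ds,\qquad H_\infty(b)=-\int_0^bN(s)\,ds.
$$
The functions $H_0\circ\beta$ and $H_\infty\circ\beta$ are locally
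Lipschitz. For a.e.\ $y$, with $c=Y^{-1}(y)$,
$$
(H_0\circ\beta)'(y)=F'(c)\,q_0(F(c)),\qquad
(H_\infty\circ\beta)'(y)=-F'(c).
$$

\smallskip\noindent\emph{Convexity along progressions.}
For a.e.\ $y$, the function $F$ is differentiable at both $Y^{-1}(y)$ and
$Y^{-1}(y+\ell)$. For such $y$ our assumption gives
$$
\Theta_\omega(Y^{-1}(y+\ell))\geq\Theta_\omega(Y^{-1}(y))
\qquad\text{for all }\omega>0.
$$
First let $\omega\to0$. Then multiply by $\omega^{3/2}$ and let
$\omega\to\infty$. By Lemmas~\ref{lem:high} and~\ref{lem:low}, both
$h=H_0\circ\beta$ and $h=H_\infty\circ\beta$ satisfy
$h'(y+\ell)\geq h'(y)$ a.e. Thus $h(y+\ell)-h(y)$ is nondecreasing. For every
$y$, the sequence $(h(y+j\ell))_{j\in\mathbb Z}$ is therefore convex.
A convex sequence on $\mathbb Z$ that is bounded above is constant.

\smallskip\noindent\emph{Periodicity.}
Fix $y$ and put $b_j=\beta(y+j\ell)$. By Lemma~\ref{lem:low}, $H_0$ is
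nonincreasing on $[0,\infty)$, and
$$
H_0'(b)\sim\frac{\tanh(L/2)}{2b^2}\qquad\text{as }b\to-\infty.
$$
Hence $H_0$ is bounded above, and $H_0(b_j)$ does not depend on $j$.
Also, $H_0$ is injective near $-\infty$, so each of its level sets is
bounded below. Thus $(b_j)$ is bounded below. Since $H_\infty$ is strictly
decreasing, the convex sequence $H_\infty(b_j)$ is bounded above. It is
therefore constant, and so is $(b_j)$.

We have shown that $\beta$ has period $\ell$. Consequently
$$
p:=Y^{-1}(y+\ell)-Y^{-1}(y)=\int_y^{y+\ell}\frac{ds}{N(\beta(s))}
$$
does not depend on $y$. This gives $Y(c+p)=Y(c)+\ell$ and $F(c+p)=F(c)$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $I=[\alpha_1,\alpha_2]$. If $|I|\geq p(f)$, then $f$ has a period
$p\in(0,|I|]$. For any control, the solutions with the constant data
$\alpha_1$ and $\alpha_1+p$ differ by $p$ as long as they exist. Hence $I$
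is not blindly controllable.

Let $|I|<p(f)$, and set
$$
\ell=\inf\{|J|_Y:\ I\to J\}\leq|I|_Y.
$$
Suppose that $\ell>0$. If $\ell$ were contractible,
Lemma~\ref{lem:contract} would give $I'\to J'$ with
$|J'|_Y<\ell<|I'|_Y$. Choose $J$ with $I\to J$ and $|J|_Y<|I'|_Y$. By
Lemma~\ref{lem:translate}, $I\to J\to I'\to J'$, against the definition of
$\ell$. So $\ell$ is not contractible. Proposition~\ref{prop:alternative}
now gives a period $p>0$ with
$$
Y(\alpha_1+p)=Y(\alpha_1)+\ell\leq Y(\alpha_2).
$$
Then $p(f)\leq p\leq|I|$, a contradiction.

Thus $\ell=0$. By Lemma~\ref{lem:translate},
\begin{equation}\label{anyJ}
I\to J\qquad\text{for every compact interval $J$ of positive length.}
\end{equation}
The choice $J=[-\eps,\eps]$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Condition (H1) holds, and the drift satisfies
$\|F(\cG w)_-\|_\infty\leq C(1+\|w\|_\infty)$. By \eqref{max} and Gronwall's
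lemma, every solution with $|g|\leq\eta$ is global. Its size after a time
$T$ is bounded in terms of $T$, $\eta$ and its initial size. A pause does
not increase this size.

We construct successive phases of control, of durations $T_n\geq1$.
Suppose that the first $n-1$ phases are chosen. There is $R_n$ such that all
solutions with $\|w_0\|_\infty\leq n$ are bounded by $R_n$ after these
phases, whatever pauses are inserted. By Theorem~\ref{thm:main}, we can
choose the $n$th phase with $|g|\leq\eta/n$ so that it steers $[-R_n,R_n]$
into $[-1/n,1/n]$.

After the $n$th phase, insert a pause of length $n(T_1+\dots+T_{n+1})$.
The union $E$ of these pauses has density one. During the $n$th pause,
$\|w(t)\|_\infty\leq1/n$ whenever $\|w_0\|_\infty\leq n$.
\end{proof}

\section{The optimal decay rate}\label{sec:rate}

In this section $F$ is smooth, and $k,m$ are as in Theorem~\ref{thm:rate}.
For $0<\rho\leq1$,
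\begin{equation}\label{flat}
|F'|\leq C\rho^{k-1},\qquad|F''|\leq C\rho^{m-2}
\qquad\text{on }[-3\rho,3\rho].
\end{equation}
We shall use the inequalities $k\leq m\leq k+1\leq2k$.

\subsection{An oscillation with decreasing amplitude}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\textup{(a)}]
It is enough to obtain \eqref{rate} for all data with values in one compact
interval $J_0$ of positive length. Indeed, $[-r,r]\to J_0$ for small $r$ by
Lemma~\ref{lem:translate}. Under (H1) or (H2) we use \eqref{anyJ} instead.

\smallskip\noindent\emph{Choice of the frequency.}
By Lemma~\ref{lem:high}, we can fix $\omega$ so that $q$ and $\partial_bq$
are negative at $(F(0),\omega)$. Write $\tau=2\pi/\omega$ and
$\Theta=\Theta_\omega$. Then
$$
\Theta'=F''\,q(F,\omega)+(F')^2\,\partial_bq(F,\omega).
$$
If $k=1$, then $F''(0)\geq0$, and so $\Theta'(0)<0$. If $k$ is even, then
$F^{(k)}(0)>0$. If $k\geq3$ is odd, we can arrange that $F^{(k)}(0)>0$ by
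replacing $(w,g,F(s))$ with $(-w,-g,F(-s))$. In every case there is
$r_0\in(0,1)$ such that
\begin{equation}\label{theta}
C^{-1}c^{m-2}\leq-\Theta'(c)\leq Cc^{m-2},\qquad0<c\leq r_0.
\end{equation}

\smallskip\noindent\emph{The control.}
Truncate $F$ outside $[-1,1]$. We shall choose a large $A\geq1$, and then an
integer $n_0$ that is large in terms of $A$ and $\eta$. The constants below
depend on neither $A$ nor $n_0$. Put
$$
\eps_n=A(n_0+n)^{-1/m}\quad(n\geq0),\qquad\eps_n=\eps_0\quad(n<0).
$$
We may assume that $2A\eps_0\leq r_0$. Note that
\begin{equation}\label{slow}
0\leq\eps_n-\eps_{n+1}\leq A^{-m}\eps_n^{m+1}.
\end{equation}
Let $n_1=\lceil\eps_0^{-1/2}/\tau\rceil$. We begin with a pause, long enough
for the first term of \eqref{grad} to be at most $\eps_0^2$ for all data
with values in $[-1,1]$. We shift time so that the pause ends at
$-n_1\tau$. Then we apply
$$
g(t)=\eps_n\cos\omega t+\eps_n^2\,\Theta(A\eps_n),\qquad
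n\tau\leq t<(n+1)\tau,\quad n\geq-n_1.
$$
For large $n_0$ we have $|g|\leq\eta$, and $\osc w\leq1$ after the pause.

For $n\geq0$, the interval $[n\tau-\eps_n^{-1/2},(n+1)\tau]$ lies after the
pause. It meets $O((n_0+n)^{1/4})$ periods, so the amplitudes on it are at
most $2\eps_n$. By \eqref{slow}, they differ from $\eps_n$ by at most
$C\eps_n^{m+1/2}\leq\eps_n^2$. Hence Lemma~\ref{lem:period} applies to the
$n$th period, with $\eps=\eps_n$ and a fixed $K_0$.

\smallskip\noindent\emph{The recursion.}
Put $c_n=\langle w(n\tau)\rangle$ and $e_n=\cY(w(n\tau))-Y(A\eps_n)$.
By \eqref{Yclose},
\begin{equation}\label{cn}
Y(c_n)-Y(A\eps_n)=e_n+O(\eps_n).
\end{equation}
Suppose that $|e_n|\leq\sqrt A\,\eps_n$. For large $A$, the interval $J$ of
Lemma~\ref{lem:period} then lies in $[A\eps_n/2,2A\eps_n]$. Take
$d=F'(c_n)$ in \eqref{period}. By \eqref{flat} and \eqref{slow},
$$
e_{n+1}=e_n+\tau\eps_n^2\big(\Theta(c_n)-\Theta(A\eps_n)\big)
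+O(A^{m-2}\eps_n^{m+1}).
$$
By \eqref{theta} and the mean value theorem, the middle term equals
$-\vartheta_n(Y(c_n)-Y(A\eps_n))$, where
$$
C^{-1}A^{m-2}\eps_n^m\leq\vartheta_n\leq CA^{m-2}\eps_n^m\leq1.
$$
Together with \eqref{cn}, this gives a constant $C_0>0$ such that
$$
|e_{n+1}|\leq(1-\vartheta_n)|e_n|+C_0\vartheta_n\eps_n.
$$
Fix $A$ so large that $\sqrt A\geq2C_0$ and
$\vartheta_n\geq2A^{-m}\eps_n^m$. If $|e_n|\leq2C_0\eps_n$, then
$$
|e_{n+1}|\leq2C_0\eps_n(1-\vartheta_n/2)\leq2C_0\eps_{n+1}.
$$

To start the induction, let
$J_0=\{c:|Y(c)-Y(A\eps_0)|\leq C_0\eps_0\}$. A solution with initial values
in $J_0$ stays in $J_0$ during the pause. By Lemma~\ref{lem:level}, the next
$n_1$ periods change $\cY(w)$ by $O(n_1\eps_0^2)=O(\eps_0^{3/2})$. Thus
$|e_0|\leq2C_0\eps_0$ for large $n_0$. It follows that
$\|w(t)\|_\infty\leq CA\eps_n$ on the $n$th period, for every $n\geq-n_1$.
The truncation is inactive, and \eqref{rate} holds.
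\end{proof}

\subsection{Two solutions that decay too fast}

\begin{lemma}\label{lem:cone}
There are $\delta\in(0,1]$ and $t_*\geq1$, depending only on $F$ and $L$,
with the following property. Let $t_0\geq t_*$. Let $w_1,w_2$ be global
solutions with the same control, and suppose that
$$
\|w_j(t)\|_\infty\leq\rho(t):=\delta t^{-1/m},\qquad t\geq t_0,\quad j=1,2.
$$
Then $W=w_1-w_2$ satisfies
$\|W(t_0)\|_\infty\leq C\rho(t_0)^{-k}\osc W(t_0)$, with $C=C(F,L)$.
\end{lemma}

\begin{proof}
Put $D=\cY(w_1)-\cY(w_2)$ and $\Omega=\osc W$. We have no uniform bound on
$g$, and hence none on $\partial_xw_j$. All estimates must therefore use
only the sup norms of the states.

\smallskip\noindent\emph{The levels.}
Write a state as $c+v$, where $c$ is its mean $\langle\cdot\rangle$. Both
states lie in the convex set $|c|\leq\rho$, $\|v\|_\infty\leq2\rho$.
There $\cY=Y(c)+\int e^{F(c)x}v\,dx$ has bounded derivatives. If $t_*$ is
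large, its derivative in $c$ is bounded away from zero. Thus
\begin{equation}\label{WD}
\|W\|_\infty\leq C(|D|+\Omega),\qquad|D|\leq C\rho.
\end{equation}
Put $\Lambda[a,v]=\int av'\,dx$. Integration by parts gives
$|\Lambda[a,v]|\leq C\|a\|_{C^1}\|v\|_\infty$. By \eqref{cdot} and
\eqref{R},
$$
\cR=\Lambda\big[e^{F(c)x}a(c,v),v\big]
+F'(c)\,\Lambda\big[\chi F(c+\cG v)-\chi',v\big]\int xe^{F(c)x}v\,dx,
$$
where $a(c,v)=F(c+\cG v)-F(c)$. By \eqref{flat},
$$
\|a\|_{C^1}\leq C\rho^k,\qquad\|\partial_ca\|_{C^1}\leq C\rho^{m-1},\qquad
\|\partial_va\|_{L^\infty\to C^1}\leq C\rho^{k-1}.
$$
Hence $|\partial_c\cR|\leq C\rho^m$, and $\partial_v\cR$ has norm at most
$C\rho^k$ with respect to $\|\cdot\|_\infty$. The control cancels when we
subtract the identities \eqref{level} for $w_1$ and $w_2$. We obtain
\begin{equation}\label{Ddot}
|\dot D|\leq C\rho^m\|W\|_\infty+C\rho^k\Omega.
\end{equation}

\smallskip\noindent\emph{The oscillation.}
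For $0<t\leq1$, the Neumann heat kernel satisfies
$K_t(x,y)+\int|\partial_yK_t(x,y)|\,dy\leq Ct^{-1/2}$. Integration by parts
gives
\begin{equation}\label{kernel}
\|S(t)(av')\|_\infty\leq Ct^{-1/2}\|a\|_{C^1}\|v\|_\infty
\end{equation}
for $a\in C^1$ and Lipschitz $v$. Let $U(t,s)$ be the evolution operator of
$\partial_{xx}+F(\cG w_1)\partial_x$ with homogeneous Neumann conditions.
The coefficient $F(\cG w_1)$ is bounded in $C^1$, so \eqref{kernel} also
applies to the drift term in \eqref{mild}. By the singular Gronwall lemma,
\eqref{kernel} holds for $U(s+t,s)$ in place of $S(t)$. Together with
\eqref{osc}, this gives, for some $\lambda>0$ and all $t>s\geq t_0$,
$$
\osc U(t,s)(av')\leq
C(t-s)^{-1/2}e^{-\lambda(t-s)}\|a\|_{C^1}\|v\|_\infty.
$$
We apply this to the last term of \eqref{diff}. Here $v=w_2$, and
$\|F(\cG w_1)-F(\cG w_2)\|_{C^1}\leq C\rho^{k-1}\|W\|_\infty$. Therefore
\begin{equation}\label{Omega}
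\Omega(t)\leq Ce^{-\lambda(t-t_0)}\Omega(t_0)
+C\int_{t_0}^t(t-s)^{-1/2}e^{-\lambda(t-s)}\rho(s)^k\|W(s)\|_\infty\,ds.
\end{equation}

\smallskip\noindent\emph{An invariant cone.}
Put $X=\rho^k|D|$, and suppose that $\Omega(t_0)<X(t_0)$. Let $A\geq2$, and
consider an interval $[t_0,t]$ on which $\Omega\leq AX$. If $t_*$ is large in
terms of $A$, then $A\rho^k\leq1$ for every $\delta\leq1$. By \eqref{WD} and
\eqref{Ddot},
\begin{equation}\label{slowD}
\|W\|_\infty\leq C|D|,\qquad|\dot D|\leq C_1A\rho^m|D|
\end{equation}
on this interval. In particular, $D$ does not vanish there. After a further
increase of $t_*$, we have $X(s)\leq e^{\lambda(t-s)/2}X(t)$ for
$t_0\leq s\leq t$. Now \eqref{Omega} gives $\Omega(t)\leq C_2X(t)$. The
constants $C_1$ and $C_2$ do not depend on $A$ or $\delta$.

Fix $A=C_2+2$. By continuity, $\Omega\leq AX$ and \eqref{slowD} hold for all
$t\geq t_0$. Since $\rho^m=\delta^m/t$, we get
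$$
|D(t)|\geq|D(t_0)|\,(t_0/t)^{C_1A\delta^m}.
$$
Choose $\delta$ with $C_1A\delta^m<1/m$. The last estimate then contradicts
$|D|\leq C\rho$. Hence $\rho(t_0)^k|D(t_0)|\leq\Omega(t_0)$, and \eqref{WD}
completes the proof.
\end{proof}

\subsection{The set of rapidly decaying data}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\textup{(b)}]
Fix $g$, and take $\delta$ and $t_*$ from Lemma~\ref{lem:cone}. For an
integer $n\geq t_*$, let $\mathcal E_n$ be the set of data whose solution is
global, is bounded by $n$, and satisfies
$\|w(t)\|_\infty\leq\delta t^{-1/m}$ for $t\geq n$. These sets cover the set
in the theorem. To study $\mathcal E_n$ we may truncate $F$ outside
$[-n,n]$. Continuous dependence on the datum shows that $\mathcal E_n$ is
closed. It remains to prove that its interior is empty.

Suppose that $w_0$ is an interior point, with solution $w$. The linearized
equation is
$$
Z_t=Z_{xx}+\mathcal B(t)Z,\qquad
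\mathcal B(t)Z=F(\cG w)Z_x+F'(\cG w)\,w_x\,\cG Z,
$$
with homogeneous Neumann conditions. Let $\mathcal Z(t,s)$ be its evolution
operator on $L^2$. Apply Lemma~\ref{lem:cone} to the data $w_0+\eps\xi$ and
$w_0$, divide by $\eps$, and let $\eps\to0$. This gives
\begin{equation}\label{graph}
\|\mathcal Z(n,0)\xi\|_\infty\leq C_n\osc\mathcal Z(n,0)\xi,
\qquad\xi\in L^\infty.
\end{equation}

We claim that $\mathcal Z(s,0)L^\infty$ is dense in $L^2$ for $0<s<n$.
Let $\varphi$ be the energy solution of the adjoint equation
$-\varphi_t=\varphi_{xx}+\mathcal B^*\varphi$ on $[0,s]$, with $\varphi(s)$
orthogonal to this space. By duality, $\varphi(0)=0$. We have
$$
\|\mathcal B(t)^*\|_{L^2\to(H^1)^*}=\|\mathcal B(t)\|_{H^1\to L^2}
\leq C(1+\|w_x(t)\|_2)\in L^2(0,s).
$$
Thus $\psi(t)=\mathcal A^{-1/2}\varphi(s-t)$ satisfies the hypotheses of
Lemma~\ref{lem:BU}. Hence $\varphi(s)=0$, and the claim follows.

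The function $w_x$ is bounded on $[n/2,n]$. For $n/2<s<n$, the operator
$\mathcal Z(n,s)$ is therefore bounded from $L^2$ to $L^\infty$, and
$\|\mathcal Z(n,s)1-1\|_\infty\to0$ as $s\to n$. By the claim, the constant
$1$ is a uniform limit of functions $\mathcal Z(n,0)\xi$. This contradicts
\eqref{graph}.
\end{proof}

\section{Comments and open questions}\label{sec:comments}

\subsection{Other targets and exceptional times}

By \eqref{anyJ}, zero can be replaced by any constant target in
Theorem~\ref{thm:main}. The exceptional times in Corollary~\ref{cor:all}
cannot be removed in general. Suppose that $f$ equals a constant $b$ on
$[-r,r]$. Consider two solutions with the same control that stay in
$[-r,r]$ after time $n$ and tend to zero. Their difference satisfies
$\int e^{bx}W(n)\,dx=0$, so $\|W(n)\|_\infty\leq\osc W(n)$. The proof of
Theorem~\ref{thm:rate}(b) then shows that, for every control, the data whose
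solutions converge to zero in $L^\infty$ form a meagre set.

\subsection{Concave drift functions}

Theorem~\ref{thm:main} covers all polynomials except those of positive even
degree with negative leading coefficient. Theorem~\ref{thm:rate}(a) leaves
out the case where $m$ is even and $f^{(m)}(0)<0$. The function $f(s)=-s^2$
falls outside both statements. For this function $Y$ has bounded range, and
high frequency oscillations push nearby levels apart. We do not know whether
any interval of positive length is blindly controllable in this case.

\subsection{The control time}

Our proof of Theorem~\ref{thm:main} uses small controls and gives no bound
for $T$. It would be interesting to know whether large controls allow $T$ to
be chosen independently of $\eps$ in Definition~\ref{def:blind}. The
nonconstant part of the unknown datum would then have to be damped by the
control, whereas here it is damped by diffusion.

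\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev, A.~Sarychev, Control in the spaces of ensembles of
points, SIAM J. Control Optim. 58 (2020) 1579--1596.

\bibitem{AFS13} F.~D.~Araruna, E.~Fern\'andez-Cara, D.~A.~Souza, On the
control of the Burgers-alpha model, Adv. Differential Equations 18 (2013)
935--954.

\bibitem{AFS21} R.~K.~C.~Ara\'ujo, E.~Fern\'andez-Cara, D.~A.~Souza, On the
uniform controllability for a family of non-viscous and viscous
Burgers-$\alpha$ systems, ESAIM Control Optim. Calc. Var. 27 (2021) 78.

\bibitem{ArS} D.~G.~Aronson, J.~Serrin, Local behavior of solutions of
quasilinear parabolic equations, Arch. Rational Mech. Anal. 25 (1967)
81--122.

\bibitem{Bapu} M.~M.~Bapu, Local null controllability of a
parabolic-elliptic chemotaxis system by a Neumann boundary control,
arXiv:2611.02621 (2026).

\bibitem{BT} C.~Bardos, L.~Tartar, Sur l'unicit\'e r\'etrograde des
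\'equations paraboliques et quelques questions voisines, Arch. Rational
Mech. Anal. 50 (1973) 10--25.

\bibitem{BM} K.~Beauchard, F.~Marbach, Unexpected quadratic behaviors for
the small-time local null controllability of scalar-input parabolic
equations, J. Math. Pures Appl. 136 (2020) 22--91.

\bibitem{BBM} R.~Bellman, J.~Bentsman, S.~M.~Meerkov, On vibrational
stabilizability of nonlinear systems, J. Optim. Theory Appl. 46 (1985)
421--430.

\bibitem{BH} J.~Bentsman, K.~S.~Hong, Vibrational stabilization of nonlinear
parabolic systems with Neumann boundary conditions, IEEE Trans. Automat.
Control 36 (1991) 501--507.

\bibitem{BHS} K.~Bhandari, V.~Hern\'andez-Santamar\'ia, Controllability
issues for parabolic-elliptic systems involving nonlocal couplings,
arXiv:2312.03432.

\bibitem{CC} J.-M.~Coron, E.~Cr\'epeau, Exact boundary controllability of a
nonlinear KdV equation with critical lengths, J. Eur. Math. Soc. 6 (2004)
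367--398.

\bibitem{CT} J.-M.~Coron, E.~Tr\'elat, Global steady-state controllability
of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43
(2004) 549--569.

\bibitem{DKNP} B.~Deroin, V.~Kleptsyn, A.~Navas, K.~Parwani, Symmetric
random walks on $\mathrm{Homeo}^+(\mathbb R)$, Ann. Probab. 41 (2013)
2066--2089.

\bibitem{DS} A.~Djurdjevac, A.~Shirikyan, Stabilisation of a viscous
conservation law by a one-dimensional external force, arXiv:2204.03427.

\bibitem{FLM} E.~Fern\'andez-Cara, J.~Limaco, S.~B.~de Menezes, Null
controllability for a parabolic-elliptic coupled system, arXiv:1204.3072.

\bibitem{Ghi} J.-M.~Ghidaglia, Some backward uniqueness results, Nonlinear
Anal. 10 (1986) 777--790.

\bibitem{GZ} B.-Z.~Guo, L.~Zhang, Local null controllability of a chemotaxis
system of parabolic-elliptic type, arXiv:1304.5796.

\bibitem{Henry} D.~Henry, Geometric Theory of Semilinear Parabolic
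Equations, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{XZ} Y.~Xiao, C.~Zhang, Rapid boundary stabilization of 1D nonlinear
parabolic equations, arXiv:2510.03740.

\end{thebibliography}
\end{document}
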